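# Packing Arborescences with Balanced Out-Degrees

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $G$ be a digraph with $N$ arcs that contains $k$ arc-disjoint spanning arborescences with a common root, and let $d_v$ be the out-degree of $v$. We ask how many arc-disjoint arborescences can be found if *each of them* may use only about $d_v/k$ arcs out of every vertex $v$. For fixed $\epsilon,\delta\in(0,1)$ we prove the following.

1. **The optimal trade-off.** If $\epsilon<\frac12$, there are at least $\epsilon k$ arc-disjoint arborescences, each with out-degrees at most $\frac{1+\delta}{1-\epsilon}\cdot\frac{d_v}{k}+N^{o(1)}$. No factor below $\frac1{1-\epsilon}$ works for all $k$.
2. **Polylogarithmic additive terms.** If $\epsilon<\frac13$, the bound can be replaced by $\frac{1+\delta}{1-2\epsilon}\cdot\frac{d_v}{k}+O(\log^3N)$. For every $\epsilon<1$, it can be replaced by $O(\log N)\cdot\frac{d_v}{k}+O(\log^2N)$.
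3. **Packing degree bounded arborescences.** These packings can be found in expected polynomial time. They give bicriteria approximations for packing the maximum number of arborescences that each obey given out-degree bounds.

The factor $\frac1{1-\epsilon}$ is the one in the cost–degree trade-off of Bansal, Khandekar and Nagarajan, which implies a fractional packing of the same size. Our packings are integral. They are obtained by splitting off all vertices and then growing the arborescences simultaneously.

## 1 Introduction

Call a digraph with root $r$ *$k$-connected* if at least $k$ arcs enter every nonempty vertex set avoiding $r$. Such a digraph contains $k$ arc-disjoint arborescences, by Edmonds' theorem [2]. It also contains one arborescence with out-degrees at most $\lceil d_v/k\rceil+2$. This follows by applying the rounding algorithm of Bansal, Khandekar and Nagarajan [1] to the point with value $1/k$ on every arc. This paper asks to what extent the two conclusions can hold together.

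### 1.1 Packing with a degree bound on every arborescence

The work in [1] was motivated by broadcasting in peer-to-peer networks, where a stream is divided among arc-disjoint arborescences. It bounds the total out-degree of a vertex over the packing. That total may still be concentrated in one arborescence, in which case a node has to copy one part of the stream to all its neighbors.

The direct way to prevent this gives little. To get $j$ arborescences, divide Edmonds' packing into $j$ groups and apply [1] to each group. The resulting out-degrees are at most $\lceil d_v/\lfloor k/j\rfloor\rceil+2$. For $j=\epsilon k$ this is a constant fraction of $d_v$, which exceeds the fair share by a factor $\Theta(k)$. We know of no better earlier bound in this range.

### 1.2 Our results and previous work

In the statements below, $G$ is $k$-connected and has $N$ arcs. The numbers $\epsilon,\delta\in(0,1)$ are fixed, and the constants in additive terms may depend on them. All packings are found in expected polynomial time.

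**The optimal trade-off.** Theorem 2 of [1] shows that, for $\epsilon\le\frac12$, a fractional arborescence can be rounded while losing a factor $1/\epsilon$ in cost and a factor $1/(1-\epsilon)$, plus a constant, in the degrees. By LP duality, arborescences with out-degrees $\frac{d_v}{(1-\epsilon)k}+O(1)$ therefore have a *fractional* packing of value $\epsilon k$ in $G$. Fractional packings of degree bounded trees are also studied by Sengupta et al. [10]. We show that for $\epsilon<\frac12$, integrality affects only the lower-order terms.

**Theorem 1** *If $\epsilon<\frac12$, then $G$ contains at least $\epsilon k$ arc-disjoint arborescences, in each of which every vertex $v$ has out-degree at most*
$$\frac{1+\delta}{1-\epsilon}\cdot\frac{d_v}{k}+2^{O(\sqrt{\log N\log\log N})}.$$

The undirected problem has no such trade-off. Hörsch [6], settling a conjecture of Kriesell, showed that $k$ edge-disjoint spanning trees can be chosen with degrees differing by $O(\log k)$ at each vertex. He asked about arborescences, and Illingworth et al. [7] showed that a union of two arborescences need not have a balanced decomposition. That leaves open what happens when some arborescences may be given up. Adding multiplicities to the integrality gap instance of [1] gives the following limit.

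**Theorem 2** *Let $1\le j\le k$. There are $\gamma>0$ and arbitrarily large $k$-connected digraphs in which, among any $j$ arc-disjoint arborescences, one has out-degree more than $(1-\delta)\frac{d_v}{k-j+1}$ at some vertex $v$ with $d_v\ge N^\gamma$.*

Taking $j=\lceil\epsilon k\rceil$ with $k$ large shows that the factor $\frac1{1-\epsilon}$ cannot be lowered, whatever additive term $N^{o(1)}$ is allowed.

**Polylogarithmic additive terms.** With a larger factor, the additive term becomes polylogarithmic.

**Theorem 3** *If $\epsilon<\frac13$, then $G$ contains at least $\epsilon k$ arc-disjoint arborescences, each with out-degrees at most $\frac{1+\delta}{1-2\epsilon}\cdot\frac{d_v}{k}+O(\log^3N)$.*

**Theorem 4** *For every $\epsilon<1$, $G$ contains at least $\epsilon k$ arc-disjoint arborescences, each with out-degrees at most $O\!\left(\frac{\log N}{1-\epsilon}\right)\frac{d_v}{k}+O(\log^2N)$.*

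For example, if all out-degrees are $O(k)$, there are $0.99k$ arc-disjoint arborescences of maximum out-degree $O(\log^2N)$.

**Packing degree bounded arborescences.** Given any digraph and integer bounds $b_v$, let OPT be the maximum number of arc-disjoint arborescences that each obey these bounds.

**Corollary 5** *In the respective ranges of $\epsilon$, one can find at least $\epsilon\cdot\mathrm{OPT}$ arc-disjoint arborescences satisfying the bound of Theorem 1, 3 or 4 with $b_v$ in place of $d_v/k$.*

**Proof:** The algorithm of [1, Theorem 4] either finds a $k$-connected subgraph with out-degrees at most $kb_v+4$, or shows that none has out-degrees at most $kb_v$. The largest $k$ for which it succeeds is at least OPT. Apply our theorems to the subgraph found for this $k$. ∎

### 1.3 Our approach

We start from the known proof of Edmonds' theorem by Mader's splitting-off theorem [9] (see [4], and [11] for a recent algorithmic use of the same reduction). It removes vertices one at a time and then puts them back in reverse order. If we want only $j$ arborescences, each one that misses a returning vertex has at least $k-j+1$ ways to reach it. A random choice therefore loads each option by at most $1/(k-j+1)$.

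**The difficulty.** An option is a long trail of original arcs, and its first arc can be offered again each time a vertex on the trail returns. We control this repetition in three ways.

- An arc that is offered very often leads to vertices that have probably been reached already. This gives Theorem 4, and it reduces the problem to polylogarithmic $k$.
- For Theorem 1 we group the offers into a few phases. Dependent random labels then decide in advance which arborescence may use each first arc.
- For Theorem 3 we return certain vertices ahead of their turn, so that each first arc is offered only once.

The phases borrow an idea from iterative relaxation [8, 1]: we stop protecting a vertex once few of its arcs remain undecided.

### 1.4 Preliminaries

Digraphs may have parallel arcs. Arborescences are spanning and directed away from $r$. We write $G=(V,E)$, $n=|V|\ge2$ and $N=|E|$. Logarithms are to base 2, except for $\ln$.

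Fix $\lambda=\ln(32N)$, and keep this value when passing to subgraphs. A $k$-connected spanning subgraph has at least $k(n-1)$ arcs, so $nke^{-\lambda}\le\frac1{16}$. Each random construction below succeeds with constant probability, and its outcome can be checked, so we repeat it until it succeeds.

Besides Edmonds' theorem, König's edge-coloring theorem and Hoeffding's inequality, we use two results.

**Mader's theorem** [9, 4]. Suppose $z$ has equal in-degree and out-degree, and there are $k$ arc-disjoint paths from $x$ to $y$ for all distinct $x,y\ne z$. Then the arcs entering $z$ can be paired with those leaving $z$ so that deleting $z$, and replacing each pair $(u,z),(z,w)$ by $(u,w)$, preserves this connectivity. The pairing can be found in polynomial time.

**Finner's inequality** [3]. Let $f_1,\dots,f_p$ be nonnegative functions of independent random variables, where each variable affects at most $\Delta$ of the functions. Then $\mathbb E\prod_l f_l\le\prod_l(\mathbb E f_l^\Delta)^{1/\Delta}$. Tail bounds of the kind we derive from it appear in [5].

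### 1.5 Organization

Section 2 describes the procedure common to all our algorithms. Section 3 reduces $k$ and proves Theorem 4. Section 4 proves Theorems 1 and 2, and Section 5 proves Theorem 3.

## 2 Growing arborescences along split arcs

Let $G$ be $k$-connected, let $1\le j\le k$, and put $m=k-j+1$. By Edmonds' theorem we may delete arcs until $r$ has in-degree $0$ and all other vertices have in-degree $k$. Call such a $k$-connected digraph *minimal*.

**Lemma 1** *Let $z\neq r$ have out-degree $q\le k$ in a minimal digraph. The arcs leaving $z$ can be paired with distinct arcs entering $z$ so that replacing each pair by one arc, and deleting $z$, gives a minimal digraph.*

**Proof:** Add $k-q$ arcs from $z$ to $r$, and $k$ arcs to $r$ from every other non-root vertex. Apply Mader's theorem, and then delete all arcs entering $r$. The result is $k$-connected. Every non-root vertex is still the head of exactly $k$ arcs, so none of these is a loop. ∎

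We call this *eliminating* $z$. Some non-root vertex always has out-degree at most $k$, so we can continue until only $r$ remains. The words *earlier* and *later*, applied to vertices, refer to the elimination order, with $r$ last.

A *link* is an arc of any digraph that arises during the elimination, and from now on *arc* means an arc of the initial minimal digraph. Let $\mathrm{In}(z)$ be the $k$ links entering $z$ when it is eliminated. A pair $a_1,a_2$ at $z$ forms a link $a_1a_2$ with *left child* $a_1$, *right child* $a_2$ and *pivot* $z$. The members of $\mathrm{In}(z)$ become left children or are *discarded*, and they are never right children.

Each link represents a trail of arcs, and links present at the same time represent disjoint trails. The links with a given first arc form a chain, each being the left child of the next. If $\mathrm{In}(z)$ has a link with first arc $e$, we denote it by $a(z,e)$.

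We grow trees $T_1,\dots,T_j$ with vertex sets $V_i$, initially $\{r\}$. A vertex is *full* if it lies in every $V_i$.

> **Grow**$(i,a)$, for a link $a$ whose tail is in $V_i$ and whose head is not:
>
> 1. Mark $a$.
> 2. If $a$ is an arc, add it and its head to $T_i$.
> 3. If $a=a_1a_2$ with pivot $z$, call Grow$(i,a_1)$ unless $z\in V_i$. Then call Grow$(i,a_2)$.

To *fill* a vertex $t$, we take in turn each $i$ with $t\notin V_i$ and make a *primary* call Grow$(i,a)$ on an unmarked link $a\in\mathrm{In}(t)$ with a full tail.

Section 4 uses one more rule. Some links of $\mathrm{In}(z)$ may be *private*, each having a single owner. A call by tree $i$ on a private link of $\mathrm{In}(z)$ is then *redirected*, before it starts, to the link of $\mathrm{In}(z)$ owned by $i$. This link must exist and have a full tail.

**Lemma 2** *Suppose vertices are filled one after another, in any order.*

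1. *A primary call by tree $i$ adds a vertex $w$ to $V_i$ if and only if it marks a link of $\mathrm{In}(w)$, and it marks at most one such link. In particular, between primary calls, fewer than $j$ links of $\mathrm{In}(w)$ are marked unless $w$ is full.*
2. *The $T_i$ remain arc-disjoint trees directed away from $r$.*

**Proof:** Each recursive call has an earlier head, or the same head and a shorter link. By induction, a call with head $w$ keeps $T_i$ a tree, adds $w$, and otherwise adds only vertices earlier than $w$. In particular, the first call in step 3 does not add the head of $a$, so the second is legal.

Since $w\in V_i$ once any call of tree $i$ with head $w$ ends, all such calls are nested. The outermost is on a link of $\mathrm{In}(w)$, and the others are on right children. This proves part 1.

For part 2, suppose $b$ is the first link to be called a second time. It is not private, by part 1. The second call is not primary, so it comes from the only call so far on the parent of $b$. Hence the first call on $b$ was primary, and $b$ is a left child in some $\mathrm{In}(z)$. The parent has a head later than $z$, so it is not called during the filling of $z$. That filling is therefore complete, and step 3 skips $b$. This is a contradiction. ∎

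## 3 Packing almost all the arborescences

A *start arc* is the first arc of a discarded link. Every other arc leaving $v$ is the first arc of a right child with tail $v$. Thus **at most $k$ arcs leaving $v$ are not start arcs**. The main step of this section is to balance the start arcs.

**Lemma 3** *There are $j$ arc-disjoint arborescences, each containing at most $6\lambda(d_v/m+1)$ start arcs leaving $v$, for every $v$.*

We prove this in Section 3.1. It leaves $k$ arcs per vertex uncontrolled. That is too many for one arborescence, but it is affordable for a union of about $k/2$ of them, which allows us to halve the digraph repeatedly.

**Lemma 4** *For $\theta\in(0,1]$, $G$ contains $q$ arc-disjoint $h$-connected spanning subgraphs, where $qh\ge(1-\theta)k$ and $h\le10^6\lambda^2/\theta^3$, each with out-degrees at most $(1+\theta)h\,(d_v/k+4\log k)$.*

**Proof:** If $k\le10^6\lambda^2/\theta^3$, take $G$ itself. Otherwise put $\eta=(\lambda^2/k)^{1/3}<\theta/100$. Let $j$ be the largest even integer with $j\le k+1-\eta k$. As $\eta k\ge1$, we have $(1-2\eta)k\le j\le k$ and $m\ge\eta k$.

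Pair up the arborescences given by Lemma 3. Independently for each pair, send a random member to the first half and the other to the second. Both halves are $k'$-connected, where $k'=j/2$.

The numbers of start arcs leaving $v$ in the $j$ arborescences sum to at most $d_v$, and each is at most $b=6\lambda(d_v/(\eta k)+1)$. The squared differences within the pairs thus sum to at most $bd_v$. By Hoeffding's inequality, except with probability $2e^{-\lambda}$, each half receives at most
$$\frac{d_v}2+\frac12\sqrt{2\lambda bd_v}=\frac{d_v}2+\eta\sqrt{3d_v(d_v+\eta k)}\le\Big(\frac12+2\eta\Big)d_v+k$$
of these arcs. We may assume this holds for all $v$. Counting also the at most $k$ other arcs, the out-degree $d'_v$ in either half satisfies
$$\frac{d'_v}{k'}\le\frac{(1+4\eta)d_v+4k}{(1-2\eta)k}\le e^{8\eta}\Big(\frac{d_v}k+4\Big).$$

Repeat on both halves until the connectivity parameter is at most $10^6\lambda^2/\theta^3$. There are at most $\log k$ levels. From one level to the next, $\eta$ grows by a factor of at least $2^{1/3}$, so its values sum to at most $\theta/20$. Hence $qh\ge(1-\theta/10)k$, and the factors $e^{8\eta}$ multiply to at most $1+\theta$. ∎

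All three packing theorems use Lemma 4 in the same way. Choose a constant $\theta$ with $\epsilon'=\epsilon/(1-\theta)<1$, and find $j=\lceil\epsilon'h\rceil$ arborescences in each of the $q$ subgraphs. Then
$$qj\ge\epsilon k,\qquad h-j+1\ge(1-\epsilon')h,\qquad h=O(\log^2N).\tag{1}$$

**Proof of Theorem 4.** Take $\theta=(1-\epsilon)/2$, so that $1-\epsilon'\ge(1-\epsilon)/2$. Applied to each subgraph, Lemma 3 gives out-degrees at most
$$h+6\lambda\Big(\frac{1+\theta}{1-\epsilon'}\Big(\frac{d_v}k+4\log k\Big)+1\Big),$$
which is the stated bound. ∎

### 3.1 Charging the links: Proof of Lemma 3

Fill the vertices in reverse elimination order, so that the tails of $\mathrm{In}(t)$ are full when $t$ is filled. A *step* is one primary call. The *charge* $\chi_i(a)$ of a link is the sum, over the steps of tree $i$ so far, of the conditional probability, given the past, that the step marks $a$.

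When tree $i$ needs $t$, at least $m$ links of $\mathrm{In}(t)$ are unmarked, by Lemma 2. *Offer* the $\lceil m/2\rceil$ of them with the smallest $\chi_i$, and choose one of these uniformly at random.

Let $H_i(t)=\sum_{a\in\mathrm{In}(t)}\chi_i(a)$. By Lemma 2, a step raises $H_i(t)$ by exactly the conditional probability $p$ that it adds $t$ to $V_i$. Since $(1-p)e^p\le1$, the quantity $\mathbf 1[t\notin V_i]\,e^{H_i(t)}$ is a supermartingale. So the probability that tree $i$ still needs $t$ at its turn and has $H_i(t)>\lambda$ is at most $e^{-\lambda}$.

Suppose this happens for no pair $(i,t)$. For each offered link, at least $m/2$ links of $\mathrm{In}(t)$ have at least its charge. Its charge is thus at most $2\lambda/m$ before the step, and at most $(2\lambda+2)/m\le4\lambda/m$ after it.

Now fix an arc $e$, and consider the last step in which tree $i$ is offered a link $a$ containing $e$. Up to that step, every offered link containing $e$ is $a$ or an ancestor of $a$. So $e$ could be marked only through a call on $a$, and its final charge satisfies $\chi_i(e)\le4\lambda/m$. If there is no such step, its charge is zero.

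Let $X$ count the start arcs leaving $v$ in $T_i$, and let $Y$ be the total charge $\chi_i$ of all start arcs leaving $v$. Only the first arc of a link can be a start arc, so a step raises $X$ by at most one. As $1+p\le e^p$, the quantity $2^Xe^{-Y}$ is a supermartingale. Hence $X\le(Y+\lambda)/\ln2$ at the end, except with probability $e^{-\lambda}$.

All the exceptional events together have probability at most $2nke^{-\lambda}\le\frac18$. Outside them, $Y\le4\lambda d_v/m$ for every $i$ and $v$, and the lemma follows. ∎

## 4 The optimal trade-off

The next lemma is the core of Theorem 1. By Theorem 2, its coefficient $1/(k-j+1)$ is optimal for each pair $(j,k)$ that it covers.

**Lemma 5** *If $2j\le k+1$ and $\theta\in(0,1]$, there are $j$ arc-disjoint arborescences with out-degrees at most*
$$(1+\theta)\frac{d_v}{k-j+1}+O\Big(\frac{k\lambda}{\theta}\,2^{\sqrt{\log n\log k}}\Big).$$

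We first deduce Theorem 1. Choose $\theta$ so small that $\epsilon'\le\frac12$ and $\frac{(1+\theta)^2}{1-\epsilon'}\le\frac{1+\delta}{1-\epsilon}$. Then $j=\lceil\epsilon'h\rceil$ satisfies $2j\le h+1$, so Lemma 5 applies to each subgraph from Lemma 4. By (1), the out-degrees are at most
$$\frac{(1+\theta)^2}{1-\epsilon'}\Big(\frac{d_v}k+4\log k\Big)+2^{O(\sqrt{\log N\log\log N})},$$
as required.

### 4.1 Elimination in phases

We use sets $V=W_0\supseteq W_1\supseteq\dots\supseteq W_R=\{r\}$, where $W_{s+1}$ is chosen after phase $s$. In *phase* $s$ we eliminate vertices outside $W_s$ of current out-degree at most $k$, for as long as there are any. Phase 0 is empty.

Let $G_s$ be the digraph left after phase $s$. Let $L_s$ be the set of first arcs of those links of $G_s$ whose tails lie in $W_s$. Every vertex of $G_s$ outside $W_s$ has out-degree greater than $k$, while $G_s$ has $k(|V(G_s)|-1)$ links. Therefore
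$$|L_s|\le k(|W_s|-1).\tag{2}$$
In particular, $L_R=\emptyset$ and $G_R$ consists of $r$ alone.

A link present during phase $s$ has the same first arc as some link of $G_{s'}$, for each $s'<s$. Hence $L_0\supseteq L_1\supseteq\cdots$.

The *rank* of a vertex $v$, and of every arc leaving it, is the largest $\rho$ with $v\in W_\rho$. We shall declare some arcs *free*. These will always include, for every $\rho$, the arcs of rank $\rho$ in $L_\rho$.

**Lemma 6** *If $z$ is eliminated in phase $s$ and a link of $\mathrm{In}(z)$ has a non-free first arc, then that arc has rank at least $s$. All arcs of a link other than its first are free.*

**Proof:** If a link present during phase $s$ has a tail of rank $\rho<s$, its first arc lies in $L_\rho$ and is free. This proves the first statement. It also applies to each right child at the moment its tail is eliminated. Every non-first arc of a link is the first arc of a right child, so the second statement follows. ∎

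### 4.2 Label assignment: Proof of Lemma 5

The case $k=1$ is trivial. For $k\ge2$, set $R=\lceil\sqrt{\log n/\log k}\,\rceil$ and $g=n^{1/R}$. Let $W_{s+1}$ consist of $r$ and those vertices of $W_s$ that are the tails of more than $gk$ arcs of $L_s$. By (2), $|W_{s+1}|-1\le(|W_s|-1)/g$, so indeed $W_R=\{r\}$. Declare free only the arcs required in Section 4.1. At most $gk$ free arcs leave each vertex.

**Hubs.** After the elimination is complete, scan the vertices in elimination order. At a vertex $z$ of phase $s$, call a link of $\mathrm{In}(z)$ *open* if its first arc is non-free and is not yet in a bundle of phase $s$. Call it *closed* otherwise. If at least $m$ links are open, $z$ becomes a *hub*, and the first arcs of $m$ open links form its *bundle* $B(z)$, of phase $s$.

Bundles of the same phase are disjoint. Each non-hub has at least $k-m+1=j$ closed links.

**Labels.** Initially no arc is labeled. Process the hubs in reverse elimination order, doing the following at each hub $z$.

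1. For each label that appears in $B(z)$, keep it on the arc of highest rank that carries it, and erase it from the other arcs of $B(z)$. Break ties by a fixed order of the arcs.
2. Assign the labels of $\{1,\dots,m\}$ missing from $B(z)$ to its unlabeled arcs. The arcs are taken in the fixed order, and the labels in the order given by an independent uniformly random permutation $\pi_z$ of $\{1,\dots,m\}$.

Let $\phi_z(i)$ be the arc of $B(z)$ with label $i$ just after $z$ is processed. Step 1 ensures the following.

$(*)$ *If $z'$ is the next hub to be processed whose bundle contains $\phi_z(i)$, then the rank of $\phi_{z'}(i)$ is at least that of $\phi_z(i)$.*

**Filling.** Make $a(z,\phi_z(i))$ private with owner $i$, for every hub $z$ and every $i\le m$. Since $j\le m$, each tree owns a link at every hub. Fill the vertices in reverse elimination order. At a hub, each tree that needs it uses its own link, which no other tree can have marked. At a non-hub, it uses an unmarked closed link, which exists by Lemma 2.

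**Claim 1** *Every redirected call is on a link with a full tail. Every non-free arc of $T_i$ has final label $i$.*

**Proof:** Consider a primary call by tree $i$ at a vertex $t$ of phase $s$, on a link with first arc $e$. By Lemma 6, right children contain only free arcs. So private links and non-free arcs can be reached only by descending through left children, and only if $e$ is non-free.

In that case $e\in B(z)$ for a unique hub $z$ of phase $s$, and $z$ is no later than $t$. Unless the descent stops earlier, the first private link it meets is $a(z,e)$. It continues on $a(z,\phi_z(i))$, whose first arc has rank at least $s$ by Lemma 6. The next private link it meets belongs to the next hub $z'$ whose bundle contains $\phi_z(i)$. It then continues on $a(z',\phi_{z'}(i))$, and so on.

By $(*)$, the ranks of these first arcs never decrease. Their tails thus lie in $W_s$, are later than $t$, and are full.

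If the descent reaches an arc $e^*$, let $z^*$ be the last hub at which it met a private link. Then $e^*=\phi_{z^*}(i)$, and no hub processed after $z^*$ has $e^*$ in its bundle. So the final label of $e^*$ is $i$. ∎

By Lemma 2 we obtain $j$ arc-disjoint arborescences. It remains to bound the number $X$ of arcs leaving $v$ with final label $i$.

The labeling process is symmetric in the labels. Hence an arc that lies in some bundle has final label $i$ with probability exactly $1/m$.

The permutation $\pi_z$ directly affects only the $m$ arcs of $B(z)$. Since the bundles of a phase are disjoint, each further phase multiplies the number of arcs that it can affect by at most $m$. So it affects at most $\Delta=m^R$ final labels. By Finner's inequality,
$$\mathbb E\,(1+\theta)^{X/\Delta}\le\Big(1+\frac\theta m\Big)^{d_v/\Delta}\le\exp\Big(\frac{\theta d_v}{m\Delta}\Big).$$
By Markov's inequality and $\ln(1+\theta)\ge\theta/(1+\theta)$, except with probability $e^{-\lambda}$ we have
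$$X\le(1+\theta)\Big(\frac{d_v}m+\frac{\Delta\lambda}\theta\Big).$$

With probability at least $\frac{15}{16}$ this holds for all $v$ and all $i\le j$. The out-degree of $v$ in $T_i$ is at most $X+gk$. Both $gk$ and $\Delta$ are at most $k\,2^{\sqrt{\log n\log k}}$, which proves Lemma 5. ∎

### 4.3 Lower bound

We now prove Theorem 2. The underlying digraph and the cut argument are from [1, Section 4.2].

Choose $H$ with $j(1-\delta)^H<1$, and let $D$ be large. Take a complete $D$-ary out-tree of height $H$, together with an arc from a new root $r$ to its top vertex. These are the *tree arcs*, and each gets multiplicity $m=k-j+1$.

Number the leaves $1,\dots,D^H$ from left to right, and give $r$ the number $0$. Add the *path arcs* $(\ell-1,\ell)$. For each internal vertex $x\neq r$, add a *back arc* to $x$ from the last leaf below $x$. Path arcs and back arcs get multiplicity $j-1$.

The tree arcs form an arborescence, and so do the path and back arcs together. The digraph is therefore $k$-connected. It has $N\le2kD^H$ arcs. Each internal vertex $v\ne r$ has $d_v=mD$, which is at least $N^{1/(2H)}$ for large $D$.

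Suppose that $j$ arc-disjoint arborescences all have out-degree at most $(1-\delta)D$ at these vertices. Each then contains the whole tree path from $r$ to at most $(1-\delta)^HD^H$ leaves. By the choice of $H$, there is a leaf $\ell$ whose tree path is contained in none of them.

Fix one of the arborescences, and a tree arc $(u,w)$ on this path of which it contains no copy. Let $S$ consist of the leaves numbered at least $\ell$ in the subtree of $w$, together with their ancestors in that subtree. The last leaf below any vertex of $S$ lies in $S$, so no back arc enters $S$. The only arcs entering $S$ are thus copies of $(u,w)$ and of $(\ell-1,\ell)$.

Hence each of the $j$ arborescences uses a copy of $(\ell-1,\ell)$. There are only $j-1$ copies, a contradiction. ∎

## 5 A constant factor with a polylogarithmic additive term

The additive term in Lemma 5 comes from labels influencing each other across phases. Here we assign each arc at most once, at the price of a smaller denominator.

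**Lemma 7** *Let $\mu\ge0$ be an integer such that $K=k-2j+2-\mu$ is at least $j$. Then there are $j$ arc-disjoint arborescences with out-degrees at most*
$$\Big\lceil\frac{d_v}K\Big\rceil+\frac{2k^2\lceil\log n\rceil}{\mu+1}.$$

To deduce Theorem 3, choose $\theta$ so small that $3\epsilon'+\theta\le1$ and $\frac{1+\theta}{1-2\epsilon'-\theta}\le\frac{1+\delta}{1-2\epsilon}$. Apply Lemma 7 to each subgraph from Lemma 4, with $j=\lceil\epsilon'h\rceil$ and $\mu=\lfloor\theta h\rfloor$. We have $3j<3\epsilon'h+3\le h-\mu+3$, so $K\ge j$. Moreover $K\ge(1-2\epsilon'-\theta)h$, and the additive term of Lemma 7 is at most $2h\lceil\log n\rceil/\theta=O(\log^3N)$. This gives Theorem 3.

### 5.1 Early filling: Proof of Lemma 7

Put $R=\lceil\log n\rceil$ and $\Lambda=2k^2R/(\mu+1)$. We use the phases of Section 4.1, with no private links.

**Hubs and free arcs.** This time hubs are chosen during the elimination. When $z$ is eliminated in phase $s$, call a link of $\mathrm{In}(z)$ *open* if its tail is in $W_s$ and its first arc is not yet in a bundle of phase $s$. As before, if at least $m$ links are open, then $z$ is a hub and the first arcs of $m$ of them form $B(z)$. A non-hub again has at least $j$ closed links. Every bundle of phase $s$ is contained in $L_{s-1}$.

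After phase $s<R$, let $A_s$ be the union of $L_s$ and all bundles formed so far that have more than $\mu$ arcs in $L_s$. Each phase contributes at most $|L_s|/(\mu+1)$ such bundles. Since $\mu+1\le k$, (2) gives
$$|A_s|\le\Big(1+\frac{sm}{\mu+1}\Big)|L_s|\le\frac\Lambda2\,(|W_s|-1).$$

Let $W_{s+1}$ consist of $r$ and those vertices of $W_s$ that are the tails of more than $\Lambda$ arcs of $A_s$. Then $|W_s|-1$ at least halves in each phase, so $W_R=\{r\}$. For each $s<R$, declare free the arcs of rank $s$ in $A_s$. At most $\Lambda$ free arcs leave each vertex, and Lemma 6 applies.

For a hub $z$ of phase $s$, let $\sigma(z)$ be the least $\sigma\ge s$ with $|B(z)\cap L_\sigma|\le\mu$. Put $B'(z)=B(z)\setminus L_{\sigma(z)}$.

**Claim 2** *(a) Every non-free arc of $B(z)$ has rank at least $\sigma(z)$. (b) No arc of $B'(z)$ lies in a bundle of phase greater than $\sigma(z)$.*

**Proof:** An arc of $B(z)$ has rank $\rho\ge s$. If $\rho<\sigma(z)$, then $B(z)\subseteq A_\rho$, so the arc is free. This proves (a). A bundle of phase $s'>\sigma(z)$ lies in $L_{s'-1}\subseteq L_{\sigma(z)}$, which proves (b). ∎

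**Reservations.** Scan the hubs in elimination order. If $B'(z)$ has at least $K$ arcs that are neither free nor reserved, then $z$ *reserves* $K$ of them and is called *active*. Otherwise $z$ is *passive*. In that case at least $m-\mu-(K-1)=j$ arcs of $B'(z)$ are free or reserved by earlier hubs.

Regard each reserved arc as an edge of a bipartite multigraph, joining its tail to the hub that reserved it. Split each tail $v$ into at most $\lceil d_v/K\rceil$ copies of degree at most $K$, and apply König's theorem. This colors the reserved arcs with $1,\dots,K$ so that every active hub has one arc of each color, and at most $\lceil d_v/K\rceil$ arcs of any one color leave $v$.

**Filling.** For $s=R,R-1,\dots,1$, perform the following *round*.

1. Fill each active hub $z$ with $\sigma(z)=s$. Tree $i$ uses $a(z,e)$, where $e$ is the arc of color $i$ reserved by $z$.
2. Fill each passive hub $t$ of phase $s$. Use unmarked links $a(t,e)$ for which $e\in B'(t)$ is free or reserved by an earlier hub.
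3. Fill the non-hubs of phase $s$ in reverse elimination order, using unmarked closed links.

We check that these calls are legal. When round $s$ starts, all vertices of later phases are full, and hence so is all of $W_s$. The tails used in step 1 lie in $W_s$ by Claim 2(a), and those in step 2 lie in $W_s$ by the definition of a bundle. After step 2 every hub of phase $s$ is full, so the tails in step 3 are full as well. In steps 2 and 3 at least $j$ links are eligible, so one is unmarked by Lemma 2.

It remains to see that the links in step 1 are unmarked. Let $e$ be reserved by $z$. By Lemma 6, every link containing $e$ starts with $e$. Step 1 makes a primary call on such a link only at $z$. If step 2 or 3 of round $s$ makes one, then $e$ lies in a bundle of phase $s$. (For step 3, the tail of $e$ is in $W_s$ by Lemma 6, so this is the only way its link can be closed.) By Claim 2(b), $s\le\sigma(z)$, and so $z$ is already full. Thus $a(z,e)$ is unmarked when step 1 needs it.

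Finally, steps 2 and 3 add only free arcs. Suppose one of their primary calls, at a vertex $t$, has a non-free first arc $e$. Then $e\in B(z)$ for some full hub $z$ earlier than $t$. In step 2 this is the hub that reserved $e$, and in step 3 it is the hub of the current phase whose bundle contains $e$. The call can reach $e$ only through the left child $a(z,e)$, which it skips because $z$ is full.

So every non-free arc of $T_i$ is a reserved arc of color $i$. The out-degree of $v$ in $T_i$ is therefore at most $\lceil d_v/K\rceil+\Lambda$. ∎

## Concluding Remarks

For $\epsilon\ge\frac12$, Theorems 2 and 4 leave a gap of $O(\log N)$ in the factor. The proof of Theorem 1 stops there because a bundle no longer has a link for every tree. Our additive terms are also much larger than the constants obtained in [1] for one arborescence. We do not know whether, for all $j\le k$, every $k$-connected digraph has $j$ arc-disjoint arborescences with out-degrees at most $d_v/(k-j+1)+O(1)$.
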